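# Complexity of computing and approximating the Daniely–Shalev-Shwartz dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of PAC-learning a class of many-valued functions is determined, up to a constant factor, by its Daniely–Shalev-Shwartz (DS) dimension. We determine the complexity of computing this dimension, and show that the complexity of approximating it has a threshold at ratio 2. We prove that (1) for a class given by a matrix of size $n$, computing the DS-dimension is complete for the class $\mathrm{NP}[\log^2 n]$ of polynomial time with $O(\log^2 n)$ nondeterministic bits, and is W[P]-complete with the dimension as parameter, (2) for a class given by a circuit, it is EXP-complete, and (3) all three hardness results hold for approximation within any ratio below 2, while (4) ratio 2 is achieved in space $O(\log^2 n)$ for matrices and is PSPACE-complete for circuits.

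## 1. Introduction

Linial et al. [11] raised the problem of computing the VC-dimension of a class from its matrix, and observed that time $n^{O(\log n)}$ suffices. Shinohara [19] placed the problem in $\mathrm{SAT}_{\log^2 n}$, the class of sets reducible to satisfiability of formulae with $O(\log^2 n)$ variables. He did the same for two generalizations to many-valued functions, proved a third NP-complete, and asked whether the first three problems are $\mathrm{SAT}_{\log^2 n}$-hard. Papadimitriou and Yannakakis [17] showed that the VC-dimension problem is complete for LOGNP, a syntactically restricted subclass of $\mathrm{NP}[\log^2 n]$.

The VC-dimension problem is also W[1]-complete [7, 8], and it is $\Sigma_3^p$-complete for classes given by circuits [18]. For circuits, Mossel and Umans [14] showed that approximation remains $\Sigma_3^p$-hard below ratio 2 and drops to AM at ratio 2. For matrices, inapproximability has been derived from exponential-time and planted-clique hypotheses [12, 13].

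The dimension that governs learning with arbitrarily many labels was found much later. Daniely and Shalev-Shwartz [5] defined it, and Brukhim et al. [3] proved that it characterizes learnability. By results of Hanneke et al. [10] and Pabbaraju [16], the realizable sample complexity of a nontrivial class of DS-dimension $d$ is $\Theta((d+\log(1/\delta))/\varepsilon)$. To our knowledge, the only known lower bounds for computing this dimension are those inherited from the VC-dimension.

We show that the DS-dimension has the full power of limited nondeterminism. The classes LOGNP, W[1] and $\Sigma_3^p$ above are replaced by $\mathrm{NP}[\log^2 n]$, W[P] and EXP. In particular, this generalized dimension is $\mathrm{SAT}_{\log^2 n}$-hard. The hardness holds for every approximation ratio below 2, and it needs neither a complexity hypothesis nor the PCP theorem. At ratio 2 the problem is solvable in small space.

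The algorithm for ratio 2 adapts the linear-algebraic arguments of Hanneke et al. [9] and Pabbaraju [16]. Our main contribution is the matching hardness. It requires a class in which *every* shattered set of slightly more than half the intended size certifies an entire computation. Besides [14], the closest threshold result we know is that of Anderson and Mayr [1], on parallel approximation of the largest minimum degree of a subgraph.

## 2. Preliminaries

Logarithms are to the base 2, and $[m]=\{1,\dots,m\}$. Let $\mathscr F$ be a nonempty finite class of functions on a finite domain $U$. The values of the functions are called *labels*. For $S\subseteq U$, let $\mathscr F|_S$ be the set of restrictions to $S$. Two functions on $S$ are *$y$-neighbors* if they differ at $y$ and nowhere else.

**Definition 1** ([3, 5]). A nonempty finite set $Q$ of functions on $S$ is a *pseudo-cube* if each member has a $y$-neighbor in $Q$ for every $y\in S$. The class $\mathscr F$ *DS-shatters* $S$ if $\mathscr F|_S$ contains a pseudo-cube. The largest size of such an $S$ is denoted by $\text{DS-dim}(\mathscr F)$.

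For $\{0,1\}$-valued functions this is the VC-dimension. The following facts are standard.

**Lemma 1.** *We have $\text{DS-dim}(\mathscr F)\le\log|\mathscr F|$. Whether a given set is DS-shattered can be decided in time polynomial in $|U||\mathscr F|$.*

**Proof.** A pseudo-cube on $S$ takes at least two labels at $y\in S$, and the members with a given label form a pseudo-cube on $S-\{y\}$. By induction it has at least $2^{|S|}$ members. For the second statement, repeatedly delete from $\mathscr F|_S$ a function that lacks some neighbor. Something remains if and only if $S$ is DS-shattered. □

A class is given either by a *matrix* with $n$ entries of $O(\log n)$ bits, whose columns are the functions, or by a *circuit* that computes $f(y)$ from an index of $f$ and the point $y$. Repeated functions are allowed.

**Definition 2.** The *DS-dimension problem* asks, for given $\mathscr F$ and $K\ge1$, whether $\text{DS-dim}(\mathscr F)\ge K$. For $\rho>1$, the *$\rho$-gap problem* is the same problem under the promise that the dimension is either at least $K$ or at most $K/\rho$.

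**Definition 3** ([6, 8, 17]). A set is in $\mathrm{NP}[\log^2 n]$ if it is accepted in polynomial time with $O(\log^2 n)$ nondeterministic bits. A problem with parameter $p$ is in W[P] if, for some computable $\gamma$, it is accepted in time $\gamma(p)n^{O(1)}$ with at most $\gamma(p)\log n$ nondeterministic bits.

By [17, 19],
$$\mathrm P\subseteq\mathrm{LOGNP}\subseteq\mathrm{SAT}_{\log^2 n}\subseteq\mathrm{NP}[\log^2 n].$$
By Lemma 1, the DS-dimension problem for matrices is in $\mathrm{NP}[\log^2 n]$, and it is in W[P] with parameter $K$. For circuits of size $N$, exhaustive search takes time $2^{O(N^2)}$, so the problem is in EXP.

## 3. Complexity of the 2-gap problem

**Theorem 1.** *The 2-gap problem for matrices is solvable in space $O(\log^2 n)$. For circuits it is PSPACE-complete.*

Call $B\subseteq U$ *evenly shattered* if $\mathscr F|_B$ has a nonempty subset in which each member has an odd number of $y$-neighbors for every $y\in B$. Let $r(\mathscr F)$ be the largest size of such a set. The next lemma follows the spanning argument of [9] and the basis count of [16], with even shattering in place of DS-shattering.

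**Lemma 2.** *If $\text{DS-dim}(\mathscr F)\ge1$, then $r(\mathscr F)\le\text{DS-dim}(\mathscr F)<2r(\mathscr F)$.*

**Proof.** The first inequality is immediate. Put $r=r(\mathscr F)$, and let $Q\subseteq\mathscr F|_S$ be a pseudo-cube with $S\neq\emptyset$. For $B\subseteq S$, let $L_B$ be the space of maps $Q\to\mathrm{GF}(2)$ whose value at $f$ depends only on $f|_B$. We identify it with $\mathrm{GF}(2)^{Q|_B}$.

If $\sum_{y\in B}L_{B-\{y\}}$ is a proper subspace of $L_B$, some nonzero vector is orthogonal to it. The support of this vector shows that $B$ is evenly shattered. Hence the two spaces are equal whenever $|B|>r$. It follows that $L_S$ is spanned by the spaces $L_B$ with $|B|\le r$.

Choose a basis of $L_S$ from these spaces, and record a set $B$ for each basis vector. We may include the constant 1, with $B=\emptyset$. For every $y\in S$ we have $\dim L_{S-\{y\}}\le|Q|/2$, since $Q$ is a pseudo-cube. So at least $|Q|/2$ of the $|Q|$ recorded sets contain $y$. Summing over $y$ gives $|S||Q|/2\le r(|Q|-1)$, and thus $|S|<2r$. □

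**Proof of Theorem 1.** By Lemma 2, it suffices to test whether $r(\mathscr F)>K/2$. Enumerate all sets $B$ of size at most $\log n$. Such a set is evenly shattered if and only if a homogeneous linear system over $\mathrm{GF}(2)$, with one unknown for each member of $\mathscr F|_B$, has a nonzero solution. Given $B$, the coefficients are computable in logarithmic space. Rank over $\mathrm{GF}(2)$ is computable in uniform $\mathrm{NC}^2$ [15], and hence in space $O(\log^2 n)$ [2]. For circuits, the same algorithm runs in polynomial space.

For hardness, take a deterministic polynomial-space machine with a step counter, so that its configuration graph has no directed cycle. Add an arc from each accepting halting configuration to the initial one. On a two-point domain, take the functions $(c,c)$ for all configurations $c$, and $(c,c')$ for all arcs $c\to c'$.

These pairs are the edges of a bipartite graph, and the domain is DS-shattered exactly when this graph has a cycle. Direct the edges of the first kind from right to left, and the others from left to right. All outdegrees are at most 1, so every cycle is directed. Hence a cycle exists if and only if the machine accepts. Take $K=2$. □

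## 4. Complexity of the gap problem over a fixed domain

In this section we show that an additive change of $\sqrt{2K}$ in the threshold $K/2$ makes the problem as hard as possible.

**Theorem 2.** *Fix an integer $h\ge3$ and let $K=2h^2$. For classes on $K$ points, distinguishing DS-dimension $K$ from DS-dimension at most $K/2+\sqrt{2K}$ is P-complete under logarithmic-space reductions for matrices, and EXP-complete for circuits. In particular, the $\rho$-gap problem for circuits is EXP-complete for every $1<\rho<2$.*

We reduce from a directed analogue of pseudo-cubes.

**Definition 4.** A *transition system* consists of a finite set $\Sigma$ of states, a finite nonempty set $A$ of moves, and sets $\delta(\sigma,a)\subseteq\Sigma$ for $\sigma\in\Sigma$ and $a\in A$. A nonempty set $P\subseteq\Sigma^J$ is *closed* if, for all $\sigma\in P$, $j\in J$ and $a\in A$, some $\sigma'\in P$ agrees with $\sigma$ outside $j$ and has $\sigma'_j\in\delta(\sigma_j,a)$.

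Fix a transition system. Put $t=h^2$, and let $\mathscr T$ be the family of subsets of $[t]$ with at least two elements. Our functions describe $t$ tokens on a cycle, with two domain points per token. Each $T\in\mathscr T$ shares a register, whose content is concealed only when all tokens of $T$ stand at designated sites.

*The cycle.* Let $X=(\Sigma\times\{0,1\})\times A$. For $x=((\sigma,c),a)\in X$, put
$$E_x=\{(\sigma,c)\}\cup\bigl(\delta(\sigma,a)\times\{0,1\}\bigr).$$
Using their binary encodings, give the pairs $(T,x)\in\mathscr T\times X$ distinct numbers in $[R-1]$, where $R$ is a power of 2. Consider the cycle on the integers modulo $3R^t$.

For $0<p<R^t$, suppose the lowest nonzero digit of $p$ in base $R$ is the coefficient of $R^e$. If this digit is the number of a pair $(T,x)$ with $|T|=t-e$, we call the edge $\{3p,3p+1\}$ a *site* of *type* $(T,x)$ and *order* $|T|$. All other edges are *plain*. The cycle has two properties.

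- **(P1)** Distinct sites have no common node, and every plain edge has an endpoint that lies on no site.
- **(P2)** From every plain edge one can walk to a site of any prescribed type $(T,x)$ without using a site of order less than $|T|$.

Property (P1) is immediate. For (P2), sites of order less than $|T|$ occur only at multiples $p$ of $R^{t-|T|+1}$, and every type of order $|T|$ occurs between two consecutive multiples.

*The functions.* A *configuration* places each *token* $i\in[t]$ on an edge $e_i$, and gives each $T\in\mathscr T$ a *register* value $s_T\in\Sigma\times\{0,1\}$. It is *forbidden* if, for some $(T,x)$, we have $s_T\in E_x$ and every token of $T$ is on a site of type $(T,x)$. Let $\Omega$ be the set of configurations that are not forbidden.

Token $i$ has two domain points, $(i,0)$ and $(i,1)$. They correspond to the even and the odd endpoint of $e_i$. The label at the point corresponding to the endpoint $v$ is
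$$\bigl(v,\ (\hat s_T)_{T\ni i}\bigr),\qquad
\hat s_T=\begin{cases}*&\text{if $v$ lies on a site of some type $(T,x)$ and $s_T\in E_x$,}\\ s_T&\text{otherwise.}\end{cases}$$
We say that this label *shows* $s_T$ if $i\in T$ and $v$ lies on no site of a type $(T,x)$. In that case the label determines $s_T$. By (P1), a token on a plain edge has a label that shows all of its registers.

For use in Section 5, we take $b\ge1$ copies of the construction, called *blocks*. Each $\omega\in\Omega^b$ defines a function $f_\omega$ on $U_b=[b]\times[t]\times\{0,1\}$. The first components of its registers form a vector $\mathrm{st}(\omega)\in\Sigma^{[b]\times\mathscr T}$. For $W\subseteq\Sigma^{[b]\times\mathscr T}$, put
$$\mathscr F_W=\{f_\omega\mid\omega\in\Omega^b,\ \mathrm{st}(\omega)\in W\}.$$

If states and moves are written with $w$ bits, then for fixed $h$ each $\omega$ and each label has $O(bw)$ bits. Given a membership test for $\delta$, membership in $\Omega^b$ and the values of $f_\omega$ are computable in space $O(bw)$ and time polynomial in $bw$.

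**Lemma 3.** (a) *If $W$ contains a closed set, then $\mathscr F_W$ DS-shatters $U_b$.*

(b) *If $\mathscr F_W$ DS-shatters a set $S$ that has at least $t+2h+1$ points in each of $k\ge1$ blocks, then $W|_J$ contains a closed set for some $J\subseteq[b]\times\mathscr T$ with $|J|=k$.*

**Proof.** (a) Let $P\subseteq W$ be closed. We show that $\mathscr F_P$ is a pseudo-cube. It is nonempty, since all tokens can be put on plain edges.

Take $\omega$ with $\mathrm{st}(\omega)\in P$ and a point $y$. In its block, $y$ corresponds to an endpoint $v$ of the edge $\{v,v'\}$ of a token $i$. Move $i$ to the other edge at $v'$. If the result is not forbidden, it gives the required $y$-neighbor.

Otherwise the result is forbidden because of some pair $(T,x)$. Since $\omega\in\Omega^b$, we must have $i\in T$. Thus $s_T\in E_x$, the node $v'$ lies on a site of type $(T,x)$, and all other tokens of $T$ are on such sites. By (P1), $v$ lies on no site.

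Leave $i$ on its original edge, and replace $s_T$ by a different element of $E_x$. The result is not forbidden, because $i$ is on a plain edge. Exactly one label changes, namely the one at $y$.

It remains to choose the new value so that the state vector stays in $P$. Write $x=((\sigma,c),a)$. If $s_T\in\delta(\sigma,a)\times\{0,1\}$, flip its second component. Otherwise $s_T=(\sigma,c)$ and $\sigma\notin\delta(\sigma,a)$. Then use $(\sigma',0)$, where $\sigma'\in\delta(\sigma,a)$ is supplied by the closedness of $P$.

(b) Let $Q\subseteq\mathscr F_W|_S$ be a pseudo-cube. Call $\omega\in\Omega^b$ *admissible* if $\mathrm{st}(\omega)\in W$ and $f_\omega|_S\in Q$. A *pivot* at $y\in S$ replaces an admissible $\omega$ by an admissible $\omega'$ such that $f_{\omega'}|_S$ is a $y$-neighbor of $f_\omega|_S$. A pivot is always possible. We have no control over $\omega'$, and anything not determined by the labels on $S-\{y\}$ may change.

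Let $B$ be the set of the $k$ given blocks. In a block $\beta\in B$, let $V$, $H$ and $Z$ be the sets of tokens with two points, one point and no point in $S$, respectively. The tokens of $V$ are called *visible*. By assumption,
$$|V|-|Z|=(2|V|+|H|)-t\ge2h+1.$$

Fix an admissible $\omega_0$. We consider only those $\omega$ that are obtained from it by pivots at points of visible tokens in blocks of $B$. A pivot at one token does not move any other visible token. Moreover, each $i\in H$ keeps its one label on $S$ forever. Let $v_i$ be the node in that label.

Let $H_T$ consist of the tokens $i\in H$ for which $v_i$ lies on a site of a type $(T,x)$. The sets $H_T$ are pairwise disjoint. Put $\ell=|Z|+h+1$, and call $T\in\mathscr T$ *loose* if
$$|T|\ge\ell,\qquad|T\cap V|=1,\qquad T\cap H\subseteq H_T.$$
A loose set has $|H_T|\ge\ell-1-|Z|=h$. So there are at most $t/h=h$ loose sets, and at least $|V|-h\ge\ell$ visible tokens belong to none of them. Let $T_\beta$ be a set of $\ell$ such tokens. We show that pivots can force any move on the register of $T_\beta$.

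**Claim 1.** *If a visible token is on a site, then a pivot at either of its points moves it to a plain edge.*

**Proof.** One label is retained, and therefore so is one endpoint. On a site, the two labels of a token have the same second component. If the token stayed, the other label would thus be retained too, which is impossible. So it moves to an adjacent edge, and this edge is plain. □

**Claim 2.** *Let $i\in T_\beta$ be on $\{v,v'\}$, where $v'$ lies on no site of order less than $\ell$. Suppose that every other visible token of the block is on a plain edge or on a site of a type $(T_\beta,x)$, and that some other token of $T_\beta$ is on a plain edge. Then a pivot at the point corresponding to $v$ moves $i$ to the other edge at $v'$, and preserves $s_{T_\beta}$.*

**Proof.** The register $s_{T_\beta}$ is shown by another visible token, so it is preserved. Suppose that $i$ stays on its edge. Then some $s_T$ with $i\in T$ changes, and $T\ne T_\beta$. The label at $v'$ is retained, so $v'$ lies on a site of a type $(T,x')$. Hence $|T|\ge\ell$.

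Since $i\in T$, the set $T$ is not loose. It therefore contains another visible token or a token of $H-H_T$. In both cases a retained label shows $s_T$, a contradiction. □

Call $\omega$ *clear* if all visible tokens in the blocks of $B$ are on plain edges.

**Claim 3.** *Let $\omega$ be clear, with $s_{T_\beta}=(\sigma,c)$ in block $\beta$, and let $a\in A$. Some sequence of pivots in block $\beta$ leads to a clear $\omega'$ with $s_{T_\beta}\in\delta(\sigma,a)\times\{0,1\}$.*

**Proof.** Put $x=((\sigma,c),a)$ and choose $i\in T_\beta$. By (P2) and Claim 2, we can walk $i$ to a plain edge $\{v,v'\}$ such that $v'$ lies on a site of type $(T_\beta,x)$. Then we walk the other tokens of $T_\beta$, one after another, onto sites of this type. The register still holds $(\sigma,c)\in E_x$.

Now pivot at the point of $i$ corresponding to $v$. The label at $v'$ is retained, so the new register value lies in $E_x$. Token $i$ cannot enter the site, since the result would be forbidden. Hence it stays, and one of its registers changes. The label at $v'$ shows all of them except $s_{T_\beta}$. Thus $s_{T_\beta}$ becomes an element of $E_x-\{(\sigma,c)\}$, as required.

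Finally, use Claim 1 to take the other tokens of $T_\beta$ off their sites. During these pivots token $i$ shows the register, so its value is preserved. □

**Proof of Lemma 3** (*conclusion*). Let $J=\{(\beta,T_\beta)\mid\beta\in B\}$. Let $P\subseteq W|_J$ consist of the vectors $\mathrm{st}(\omega)|_J$ for all clear $\omega$ obtainable from $\omega_0$. By Claim 1, $P$ is nonempty. The pivots of Claim 3 preserve the chosen registers of the other blocks, because retained labels show them. Hence $P$ is closed. □

**Proof of Theorem 2.** Membership follows from Lemma 1. Alternating logarithmic space equals P, and alternating polynomial space equals EXP [4]. Take such a machine, which halts on all paths and has two successors for each nonhalting configuration.

Let $\Sigma$ be its set of configurations on the given input, and let $A=\{0,1,2\}$. Let $\delta(\sigma,0)$ consist of the initial configuration. For $a\in\{1,2\}$, let $\delta(\sigma,a)$ consist of

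- the $a$th successor, if $\sigma$ is universal;
- both successors, if $\sigma$ is existential;
- $\sigma$ itself, if $\sigma$ halts and accepts;
- nothing, if $\sigma$ halts and rejects.

The configurations of an accepting computation tree form a closed subset of $\Sigma$. Conversely, a closed subset contains the initial configuration, and an accepting tree can be grown inside it.

Take $b=1$ and $W=\Sigma^{\mathscr T}$. If $P\subseteq\Sigma$ is closed, so is $P^{\mathscr T}$, and Lemma 3(a) gives $\text{DS-dim}(\mathscr F_W)=2t=K$. If there is no closed subset, Lemma 3(b) gives
$$\text{DS-dim}(\mathscr F_W)\le t+2h=K/2+\sqrt{2K}.$$

For a logarithmic-space machine, the matrix can be written in logarithmic space. For a polynomial-space machine, a circuit for $(\omega,y)\mapsto f_\omega(y)$ can be written in polynomial time. The circuit treats every invalid index as one fixed element of $\Omega$. □

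## 5. Complexity of the DS-dimension problem

We now prove the main result for matrices.

**Theorem 3.** *The DS-dimension problem for matrices is $\mathrm{NP}[\log^2 n]$-complete under logarithmic-space reductions, and is W[P]-complete with parameter $K$. The same holds for the $\rho$-gap problem, for every $1<\rho<2$.*

To encode $\log^2 n$ guessed bits we use $\Theta(\log n)$ blocks. For the matrix to have polynomial size, each register must then have a constant number of states. We therefore spread the computation over all registers by a code, in such a way that every set of a fixed fraction of them can check it.

Let $G$ be a finite set of *atoms*. A *rule* consists of at most one *premise* and a set of *conclusions*, all of them atoms. A rule *applies* to $Y\subseteq G$ if its premise is absent or lies in $Y$. For a given finite set of rules, $Y$ is a *model* if it contains a conclusion of every rule that applies to it.

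Fix a positive integer constant $\kappa$. For $k\ge1$, put $m=\kappa k$ and $\eta=1/(512\kappa^3)$. Let $n_0\ge2$ be the total number of atoms and rules. The next lemma consists of the usual Gilbert–Varshamov and Johnson arguments.

**Lemma 4.** *In space $O(m+\log n_0)$ one can compute $q\ge2$ with $q^m\le(2^mn_0)^{O(1)}$, and a codeword $c(g)\in[q]^m$ for each atom or rule $g$, with the following properties.*

(a) *Any two of the codewords agree in at most $\eta m$ places.*

(b) *Let $\Lambda_1,\dots,\Lambda_m$ be sets of size at most $z$, where $z\le16\kappa$. At most $8\kappa z$ codewords have $c(g)_j\in\Lambda_j$ for $k/4$ or more indices $j$.*

**Proof.** Put $\nu=\lceil\log n_0\rceil$ and $\log q=\lceil(\nu+m+1)/(\eta m)\rceil$. Identify $[q]^m$ with $\mathrm{GF}(q^m)$ by cutting binary coordinate vectors into $m$ pieces. Name the atoms and rules by distinct elements of a $\nu$-dimensional $\mathrm{GF}(2)$-subspace.

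For a random field element $\xi$ and $g\neq0$, the word $\xi g$ has more than $\eta m$ zero pieces with probability at most $2^mq^{-\eta m}\le2^{-\nu-1}$. By a union bound over the subspace, some $\xi$ makes $c(g)=\xi g$ satisfy (a). We find the field and $\xi$ by exhaustive search.

Suppose that $M=8\kappa z+1$ codewords contradict (b). Their sets $\{(j,c(g)_j)\mid c(g)_j\in\Lambda_j\}$ have a union of size at least
$$\frac{Mk}{4}-\binom M2\eta m\ \ge\ \frac{Mk}{8}\ >\ zm.$$
This exceeds $\sum_j|\Lambda_j|$, a contradiction. □

We define a transition system with $A=[q]$. A state is a triple $(a,N,O)$, where $a\in\{0\}\cup[q]$, and $N,O\subseteq[q]$ have size at most $8\kappa$. The set $\delta((a,N,O),a')$ consists of all states $(a',N',N)$. Thus a move records its own symbol, copies the new list $N$ into the old list $O$, and permits any new list.

Let $\sigma=(a_j,N_j,O_j)_{j\in[m]}$ and $J\subseteq[m]$. An atom $g$ is *new on $J$* if $c(g)_j\in N_j$ for at least $k/2$ indices $j\in J$. It is *old on $J$* if the same holds with $O_j$. We say that $\sigma$ *claims* $g$ if $g$ is new on $[m]$.

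Let $W\subseteq\Sigma^m$ consist of the vectors that satisfy the following condition for every rule $r$ and every $J$ of size $k$.

> $(\dagger)$ If $a_j=c(r)_j$ for all $j\in J$, and the premise of $r$ is absent or old on $J$, then some conclusion of $r$ is new on $J$.

For $Y\subseteq G$, let $W_Y$ consist of the vectors in $W$ that claim only atoms of $Y$.

**Lemma 5.** (a) *If $Y$ is a model, then $W_Y$ contains a closed set.*

(b) *If $|J|=k$ and $W_Y|_J$ contains a closed set, then $Y$ contains a model.*

**Proof.** (a) For each rule $r$ that applies to $Y$, fix a conclusion $g_r\in Y$. Let $\sigma^0$ have all coordinates equal to $(0,\emptyset,\emptyset)$. For an arbitrary sequence of requests $(j,a)\in[m]\times A$, we define vectors $\sigma^1,\sigma^2,\dots$. The vector $\sigma^\tau$ answers the $\tau$th request by a transition in coordinate $j$, and depends only on the first $\tau$ requests. The set of all vectors obtained from all sequences is then closed, and we must show that it lies in $W_Y$.

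A rule $r$ is *active* at time $\tau$ if it applies to $Y$ and $a_j^\tau=c(r)_j$ for at least $k/4$ indices $j$. This depends only on the requests. No rule is active at time 0. For a rule active at time $\tau$, let $\theta(r,\tau)$ be the last earlier time at which it was not active.

For an atom $g\notin Y$, put
$$\alpha_\tau(g)=|\{j\mid c(g)_j\in N_j^\tau\cup O_j^\tau\}|.$$
Call $g$ *dangerous* at time $\tau$ if $\alpha_\tau(g)\ge k/4$.

If the $\tau$th request is $(j,a)$, only the new list has to be chosen. Let $N_j^\tau$ consist of the symbols $c(g_r)_j$ for those rules $r$ that are active at time $\tau$ and satisfy
$$c(g_r)_j\ne c(g)_j\quad\text{for every $g$ that is dangerous at time }\theta(r,\tau).\tag{1}$$
By Lemma 4(b), at most $8\kappa$ rules are active at any time, so this is a legal transition. By the same lemma, at most $128\kappa^2$ atoms are dangerous at any time.

We first show that
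$$\alpha_\tau(g)<k/2\quad\text{for all $\tau$ and all }g\notin Y.\tag{2}$$
Suppose that $g$ is dangerous at time $\tau$, and let $\tau_0$ be the last earlier time at which it was not. Consider an index $j$ counted in $\alpha_\tau(g)$ but not in $\alpha_{\tau_0}(g)$. At some time $\tau'\in(\tau_0,\tau]$, a rule $r$ inserted the symbol $c(g_r)_j=c(g)_j$.

The atom $g$ is dangerous throughout $(\tau_0,\tau]$, so (1) implies $\theta(r,\tau')\le\tau_0$. Hence $r$ was active at time $\tau_0+1$. There are at most $8\kappa$ such rules, and each accounts for at most $\eta m$ indices, since $g_r\ne g$. Thus $\alpha_\tau(g)<k/4+8\kappa\eta m\le k/2$, which proves (2). In particular, $\sigma^\tau$ claims only atoms of $Y$.

Next, suppose that $\sigma^\tau$ meets the hypothesis of $(\dagger)$ for $r$ and $J$. By (2), the rule $r$ applies to $Y$, so it is active. Put $\theta=\theta(r,\tau)$. At time $\theta$, fewer than $k/4$ indices had $a_j=c(r)_j$. Therefore more than $3k/4$ indices of $J$ received a request during $(\theta,\tau]$.

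Throughout this interval $r$ was active, with the same value $\theta$. So each of these indices received $c(g_r)_j$ at its last request, unless (1) failed. Condition (1) fails for at most $128\kappa^2\eta m=k/4$ indices. Hence $g_r$ is new on $J$, and $\sigma^\tau\in W_Y$.

(b) Let $P\subseteq W_Y|_J$ be closed. Let $Y'$ be the set of atoms that are new on $J$ in some member of $P$. Then $Y'\subseteq Y$.

Let $r$ apply to $Y'$. Start from a member of $P$ in which the premise of $r$, if any, is new on $J$. Apply the move $c(r)_j$ once to each coordinate $j\in J$, staying in $P$. The resulting vector meets the hypothesis of $(\dagger)$, so a conclusion of $r$ lies in $Y'$. Thus $Y'$ is a model. □

**Proof of Theorem 3.** Membership was noted in Section 2. Fix $1<\rho<2$. Let $C$ be a boolean circuit of size $n$ with $k\lambda$ inputs, where $\lambda=\lceil\log n\rceil$ and $1\le k\le\lambda$. In logarithmic space we construct a class $\mathscr G$ and a number $K=O(k)$ such that $\text{DS-dim}(\mathscr G)\ge K$ if $C$ is satisfiable, and $\text{DS-dim}(\mathscr G)\le K/\rho$ otherwise.

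This suffices for both hardness statements. A computation as in Definition 3 becomes a circuit whose inputs are the guessed bits, and we may add unused gates and inputs. For $\mathrm{NP}[\log^2 n]$, polynomial padding allows $k=\lambda$. For W[P], take $k=\gamma(p)$ and pad the circuit to size at least $2^k$ times the input length.

Choose an integer $h$ with $1/2+2/h\le1/\rho$, and let $t$ and $\mathscr T$ be as in Section 4. Put
$$b=hk,\qquad\kappa=h|\mathscr T|,\qquad K=|U_b|=2tb.$$
Then $m=\kappa k=b|\mathscr T|$, and we identify $[m]$ with $[b]\times\mathscr T$. Let $\mathbb F=\mathrm{GF}(2^\lambda)$. We may assume that $n$ is large enough for $K\le|\mathbb F|$, and regard $U_b$ as a subset of $\mathbb F$. We regard an input of $C$ as a polynomial over $\mathbb F$ of degree less than $k$.

Introduce an input gate $(y,u)$ for every $y\in U_b$ and $u\in\mathbb F$. For each $I\subseteq U_b$ of size $k$, build a monotone circuit $C_I$ on the gates $(y,u)$ with $y\in I$, with the following property. If exactly one gate $(y,u_y)$ is true for each $y\in I$, then $C_I$ outputs $C(\varphi)$, where $\varphi$ is the polynomial of degree less than $k$ with $\varphi(y)=u_y$ on $I$.

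Such a circuit has polynomial size. The bits of $u_y$ and their negations are ORs of input gates, interpolation takes polynomial time, and negations are removed by computing each gate together with its complement.

The atoms are the input gates and all other gates of these circuits. The rules are as follows.

- For each $I$, there is a rule without premise whose only conclusion is the output gate of $C_I$.
- For each AND gate $g$ and each predecessor $g'$ of $g$, there is a rule with premise $g$ and only conclusion $g'$.
- For each OR gate $g$, there is a rule with premise $g$ whose conclusions are the predecessors of $g$.

Form the transition system and the set $W$ above, and apply the construction of Section 4. The class $\mathscr G$ has domain $U_b\times\mathbb F$. For each $\omega\in\Omega^b$ with $\mathrm{st}(\omega)\in W$, it contains the function
$$\hat f_\omega(y,u)=\begin{cases}\bot_\omega&\text{if $\mathrm{st}(\omega)$ claims a gate $(y,u')$ with }u'\ne u,\\ f_\omega(y)&\text{otherwise,}\end{cases}$$
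where $\bot_\omega$ is a label reserved for $\omega$.

Since $K$ and $m$ are $O(\log n)$, there are $2^Kn^{O(1)}=n^{O(1)}$ atoms and rules. Hence $q^m=n^{O(1)}$. States and moves have $O(\log q)$ bits, so each $\omega$ has $O(b\log q)=O(\log n)$ bits. Condition $(\dagger)$ is tested by enumerating $r$ and $J$. Thus the matrix of $\mathscr G$ can be written in logarithmic space.

Suppose that $C(\varphi)=1$. Make exactly the input gates $(y,\varphi(y))$ true, and let $Y$ be the set of all true gates. Then $Y$ is a model. By Lemmas 5(a) and 3(a), $\mathscr F_{W_Y}$ DS-shatters $U_b$. Whenever $\mathrm{st}(\omega)\in W_Y$, we have $\hat f_\omega(y,\varphi(y))=f_\omega(y)$ for all $y$. Therefore $\mathscr G$ DS-shatters the $K$ points $(y,\varphi(y))$.

Conversely, suppose that $Q\subseteq\mathscr G|_{S'}$ is a pseudo-cube with $|S'|>K/\rho$. No member of $Q$ uses a label $\bot_\omega$, because its neighbor at another point would use the same label and so be the same function. Hence every member of $Q$ has equal labels at any two points $(y,u)$ and $(y,u')$ of $S'$. A neighbor at one of two such points could not exist. It follows that
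$$S'=\{(y,u_y)\mid y\in S\}$$
for a set $S\subseteq U_b$ with $|S|=|S'|$.

Let $Y$ consist of all atoms except the gates $(y,u)$ with $y\in S$ and $u\neq u_y$. Every member of $Q$ comes from an $\omega$ with $\mathrm{st}(\omega)\in W_Y$. Thus $\mathscr F_{W_Y}$ DS-shatters $S$.

Let $k'$ be the number of blocks containing at least $t+2h+1$ points of $S$. Then
$$b(t+4h)\le K/\rho<|S|\le b(t+2h)+k't,$$
so $k'>2b/h>k$. By Lemmas 3(b) and 5(b), $Y$ contains a model $Y'$.

Choose $I\subseteq S$ of size $k$, and make exactly the inputs $(y,u_y)$ of $C_I$ true. Every input gate of $C_I$ that lies in $Y'$ is then true. By the rules and induction on depth, the same holds for every gate of $C_I$ in $Y'$. The output gate lies in $Y'$, so $C$ is satisfiable. □

Theorems 2 and 3 give the following consequences.

**Corollary 1.** *Let $1<\rho<2$.*

(1) *The $\rho$-gap problem for matrices is $\mathrm{SAT}_{\log^2 n}$-hard. If it is polynomial-time reducible to the VC-dimension problem, then $\mathrm{LOGNP}=\mathrm{SAT}_{\log^2 n}=\mathrm{NP}[\log^2 n]$.*

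(2) *If it is solvable in polylogarithmic space, then so is every problem in* P.

(3) *If the $\rho$-gap problem for circuits is solvable in polynomial space, then* PSPACE = EXP.

## 6. Conclusion

The results on the DS-dimension are collected in the table, next to the known results on the VC-dimension.

| Problem | Matrices | Circuits |
|---|---|---|
| VC-dimension [7, 8, 17, 18] | LOGNP-complete, W[1]-complete | $\Sigma_3^p$-complete |
| DS-dimension, exact or gap $\rho<2$ | $\mathrm{NP}[\log^2 n]$-complete, W[P]-complete | EXP-complete |
| DS-dimension, gap 2 | space $O(\log^2 n)$ | PSPACE-complete |

For ratios above 2 the upper bounds of Theorem 1 still apply, but we have no matching lower bounds. For circuits, the problem then lies between AM-hardness [14] and PSPACE. This range corresponds to estimating the sample complexity within a large constant factor.

We also do not know whether the term $\sqrt{2K}$ in Theorem 2 can be replaced by a constant. Shinohara's question of whether the VC-dimension problem itself is $\mathrm{SAT}_{\log^2 n}$-hard is not settled here.
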